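# Sharp Noise Gains for Finite-time Parameter Estimators that Reset Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimators that run gradient flows with distinct constant scalar gains $\gamma_1,\dots,\gamma_k$ and then jump to the unknown parameter vector. The hybrid algorithm of Johnson, Saoud, and Sanfelice is the case $k=1$. The filtered regressor is bounded by $\psi_M$, and the jump occurs when its Gramian reaches a level $\alpha$, within time $T$. For $p\ge2$ parameters, we show that the worst-case gain from the $L^2$ norm of the noise to the parameter error, under the best jump map, is asymptotic to
$$\frac{\psi_M^2\,T}{2\pi\sqrt\alpha\,\sum_i 1/\gamma_i}\qquad\text{as }T\to\infty .$$
Least squares has gain $1/\sqrt\alpha$ on the same data. We also let the estimator read its flows at $J$ instants chosen with knowledge of the whole regressor. The optimal gain then has order $T$ if $J\le p-2$, and order $\sqrt T$ for every fixed $J\ge p-1$.

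## 1 Introduction

### 1.1 Background

A gradient estimator approaches an unknown parameter vector only asymptotically. Its error obeys a known linear equation, however, so the limit can be computed from a finite stretch of the trajectory and reached in one jump. Saoud, Johnson, and Sanfelice [2] do this with two gradient flows and a timer. Johnson, Saoud, and Sanfelice [1] use one flow and a memory state, and jump as soon as the Gramian of the filtered regressor reaches a threshold $\alpha$. Their jump inverts $I-\Phi$, where $\Phi$ is the transition matrix of the flow. The same matrix underlies the estimator in [3].

Let $T$ bound the waiting time for the jump. For large $T$, the bound in [1] on the gain from bounded noise to the error after the jump has order $\gamma^2\psi_M^5T^3/\alpha$. A least-squares reset, in the spirit of [4, 5], has gain at most $\sqrt{T/\alpha}$. It is natural to ask whether this gap is due to the analysis, the jump map, the use of a single flow, or the trigger.

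The closest earlier lower bound is that of Chitour, Mason, and Prandi [6], who use slowly turning regressors to find the order of the worst decay rate of a gradient flow in fixed dimension. They also bound the gain from a disturbance added to the error equation. They do not treat measurement noise, resets, or several flows. The analysis in [2] assumes that one gain is less than $1/(\psi_M^2T)$, and so does not cover long waiting times. It is also classical that small noise can make a gradient estimate drift [7], and that the limit cycle of the Kaczmarz method tends to a least-squares solution as the relaxation vanishes [8]. We know of no earlier lower bound that covers all jump maps on a bank of flows.

### 1.2 Contributions

Throughout, the regressors satisfy the hypotheses of the convergence theorem of [1], the gains are distinct constant scalars, and
$$\bar\gamma:=\Big(\sum_{i=1}^k\frac1{\gamma_i}\Big)^{-1},\qquad b:=\bar\gamma\,\psi_M^2\,T. \tag{1}$$

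- **Improved robustness bounds:** we reduce the bound of [1] from order $T^3$ to order $T^{3/2}$ without changing the algorithm (Theorem 1 and Corollary 1). A bank of flows obeys a similar bound with gain $\bar\gamma$ (Theorem 2).
- **Matching lower bounds:** for $p\ge2$ and $T\to\infty$, the optimal $L^2$ gain is asymptotic to $b/(2\pi\sqrt\alpha)$, and we determine the asymptotic $L^\infty$ gain within a factor $1.11$ (Theorem 4). Thus, to leading order, the bank is worth exactly one flow with gain $\bar\gamma$. For $p=2$, $\lambda T\ge1$ (with $\lambda$ the filter pole), and $\alpha\le10^{-5}\psi_M^2T$, the upper bounds are sharp up to an absolute constant, uniformly over all banks (Theorem 3).
- **Other triggers and more memory:** for $p\ge3$, no single jump time determined by the regressor improves even the constant $1/(2\pi)$. As $T\to\infty$, exactly $p-1$ such readouts of the flows are needed to lower the $L^2$ gain from order $T$ to order $\sqrt T$, and no fixed number lowers it further (Theorem 5).

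A lower bound for a bank requires one small noise signal that returns all $k$ flows exactly to a common starting point. We obtain it by turning the regressor in small steps, with the flows in agreement after each step. For the sharp constant, each step contains oscillations tuned by a lossless network function.

### 1.3 Organization of the Paper

Section 2 recalls the estimator of [1], and Section 3 states the problem. Upper and lower bounds are in Sections 4 and 5. Section 6 treats other triggers, and Section 7 concludes. The proofs of Lemmas 5 and 6 are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $|\cdot|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm over the time interval at hand. The imaginary unit is $\mathrm j$, and $\mathbf e_1,\dots,\mathbf e_p$ is the standard basis of $\mathbb R^p$. We set $\mathbf u(\vartheta):=(\cos\vartheta,\sin\vartheta)$ and $\mathbf u^\perp(\vartheta):=(-\sin\vartheta,\cos\vartheta)$.

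A *transition* of a scalar signal between two values is an affine copy of $t\mapsto3t^2-2t^3$, $t\in[0,1]$. Its derivative is Lipschitz, vanishes at both ends, and is at most $3/2$ times its average in absolute value.

### 2.2 Preliminaries on the hybrid estimator

The plant in [1] is $\dot x=f(x,u(t))+\phi(t)\theta$, with $x\in\mathbb R^n$, unknown $\theta\in\mathbb R^p$, and measurement $x+\nu$. For a given $\lambda>0$, the filters
$$\dot\psi=-\lambda\psi+\phi,\qquad \dot\eta=-\lambda(x+\nu+\eta)-f(x+\nu,u)$$
start each interval of flow from $\psi=0$ and $\eta=-x-\nu$. They produce the regression
$$y:=x+\nu+\eta=\psi\theta+d .$$
Here $d=\varepsilon+\nu$, where $\varepsilon$ starts from $-\nu$ and satisfies
$$\dot\varepsilon=-\lambda\varepsilon-\lambda\nu+f(x,u)-f(x+\nu,u).$$
If $f$ is $L_x$-Lipschitz in $x$, it follows that
$$\sup|d|\le(2+L_x/\lambda)\sup|\nu|. \tag{2}$$
If $f(x,u)=-\lambda x$ and $\nu(0)=0$, then $d=\nu$. We therefore measure noise by $d$. Each lower bound below is also a lower bound for state measurement noise in this plant.

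During flows, $\dot{\hat\theta}=\gamma\psi^\top(y-\psi\hat\theta)$, and the estimator computes
$$Q(t):=\int_0^t\psi^\top\psi\,ds,\qquad \dot\Phi=-\gamma\psi^\top\psi\Phi,\quad\Phi(0)=I .$$
When $\lambda_{\min}(Q)$ reaches $\alpha$, it restarts the filters and jumps to
$$\hat\theta^+=(I-\Phi)^{-1}\big(\hat\theta-\Phi\,\hat\theta(0)\big). \tag{3}$$

**Assumption 1.** The regressor $\phi$ is Lipschitz on $[0,T]$, $|\phi(t)|_{\mathrm F}\le\phi_M$, and $\lambda_{\min}(Q(T))>\alpha$.

These are the hypotheses of the convergence theorem of [1], since finite excitation of $\phi$ follows from $Q(T)>0$. We denote by $\Psi_T$ the set of resulting signals $\psi$. Each satisfies $|\psi|\le\psi_M:=\phi_M/\lambda$. The first time at which $\lambda_{\min}(Q)=\alpha$ is denoted by $t_\alpha$.

## 3 Optimal Resets

### 3.1 Problem Statement

Given distinct $\gamma_1,\dots,\gamma_k>0$, consider the flows
$$\dot{\hat\theta}_i=\gamma_i\psi^\top(y-\psi\hat\theta_i),\qquad\hat\theta_i(0)=0 .$$
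Other initial values only add known terms.

Let $\mathcal J\subset[0,T]$ be a finite set of *readout times*. A *reset rule* is any map from the values $\hat\theta_i(t)$, $i\le k$, $t\in\mathcal J$, to an estimate $\hat\theta^+$. The map may be nonlinear and may depend on the whole signal $\psi$. Both (3) and the jump map of [2] are reset rules.

For $q\in\{2,\infty\}$, let $g_q(\psi,\mathcal J)$ be the infimum of the numbers $g$ for which some reset rule satisfies
$$|\hat\theta^+-\theta|\le g\|d\|_q\qquad\text{for all }\theta\text{ and }d .$$
The infimum is $\infty$ if there is no such rule.

**Problem Statement:** Determine
$$G_q(T):=\sup_{\psi\in\Psi_T}g_q(\psi,\{t_\alpha\}),\qquad G^{[J]}(T):=\sup_{\psi\in\Psi_T}\ \inf_{|\mathcal J|\le J}g_2(\psi,\mathcal J).$$

Clearly $G_\infty\le\sqrt T\,G_2$, and $G^{[J]}\le G_2$ for $J\ge1$. The benchmark is the least-squares estimate $Q(t_\alpha)^{-1}\int_0^{t_\alpha}\psi^\top y$, whose error is at most $\|d\|_2/\sqrt\alpha$. It is not a reset rule, because it uses an additional integrator.

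### 3.2 Closed Pairs

We call $(v,d)$ a *closed pair* for $\mathcal J$ if the solutions of
$$\dot z_i=\gamma_i\psi^\top(d-\psi z_i),\qquad z_i(0)=v, \tag{4}$$
satisfy $z_i(t)=v$ for all $i\le k$ and $t\in\mathcal J$. The following is the standard principle of optimal recovery [9].

**Lemma 1.** *The gain $g_q(\psi,\mathcal J)$ is at least the supremum of $|v|/\|d\|_q$ over closed pairs with $v\ne0$. For $q=2$ equality holds, and a finite value is attained by a linear rule.*

*Proof.* By linearity, $(\theta,d)$ and $(\theta',d')$ give the same readouts if and only if $(\theta'-\theta,d-d')$ is closed. Thus, for a closed pair, $(-v,d)$ gives the same readouts as $(0,0)$. A rule with finite gain returns $0$ on these readouts, and so makes the error $|v|$.

Now let $q=2$ and let the supremum $g$ be finite. The signals $d$ that occur in closed pairs form a closed subspace $\mathcal D$ of $L^2$. Among the pairs $(\theta',d')$ consistent with the readouts, choose the one with least $\|d'\|_2$, and return $\theta'$. Then $d-d'$ is the orthogonal projection of $d$ onto $\mathcal D$. Hence $|\theta'-\theta|\le g\|d-d'\|_2\le g\|d\|_2$. ∎

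For a single flow with gain $\gamma$, define
$$E(t):=\tfrac12(I-\Phi^\top\Phi),\qquad M(t):=I-\tfrac12(\Phi+\Phi^\top)=E(t)+\tfrac12(I-\Phi)^\top(I-\Phi). \tag{5}$$
Differentiating $|\Phi v|^2$ gives $v^\top E(t)v=\gamma\int_0^t|\psi\Phi v|^2$. In particular, $E$ is nondecreasing and $|\Phi|\le1$.

**Lemma 2.** *If $(v,d)$ is closed at time $t$ for the flow with gain $\gamma$, then for every $w\in\mathbb R^p$,*
$$w^\top(I-\Phi(t))v\le\|d\|_2\sqrt{\gamma\,w^\top M(t)w}.$$

*Proof.* Let $\Phi(t,s):=\Phi(t)\Phi(s)^{-1}$. Variation of constants gives
$$(I-\Phi(t))v=\gamma\int_0^t\Phi(t,s)\psi(s)^\top d(s)\,ds .$$
Differentiating $|\Phi(t,s)^\top w|^2$ in $s$ gives
$$\gamma\int_0^t|\psi(s)\Phi(t,s)^\top w|^2ds=\tfrac12w^\top(I-\Phi\Phi^\top)w\le w^\top M(t)w,$$
where the last step is (5) with $\Phi$ replaced by $\Phi^\top$. The Cauchy–Schwarz inequality completes the proof. ∎

## 4 Upper Bounds

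We begin with the estimator of [1], for which $k=1$ and $b=\gamma\psi_M^2T$.

**Theorem 1.** *Suppose that $|\psi|\le\psi_M$, and that the jump (3) occurs at a time $t_1\le T$ with $Q(t_1)\ge\alpha I$. Then*
$$|\hat\theta^+-\theta|^2\le\Big(\frac{1+(b/2\pi)^2}{\alpha}+\frac\gamma2\Big)\int_0^{t_1}|d|^2dt .$$

**Corollary 1.** *Suppose that $f$ is $L_x$-Lipschitz in $x$ and that Assumption 1 holds on every window of length $T$, as in the input-to-state stability theorem of [1]. Then, with the initialization of [1] and at all times after the first jump,*
$$|\hat\theta-\theta|\le\Big(2+\frac{L_x}\lambda\Big)\sqrt{T\Big(\frac{1+(b/2\pi)^2}{\alpha}+\gamma\Big)}\ \sup|\nu| .$$

**Example 1.** The spacecraft example of [1] has $\gamma=0.5$, $\psi_M=0.113$, $T=509$, and $\alpha=0.4$. Per unit of $\|d\|_\infty$, the argument in [1] bounds the error after the jump by $\gamma\psi_MT/(1-\sigma)\approx2600$, where
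$$\sigma:=\sqrt{1-2\gamma\alpha/(1+b)^2}. \tag{6}$$
Theorem 1 gives $42$, and the least-squares bound is $36$.

**Theorem 2.** *For all $n$, $p$, and all banks, with $\bar\gamma$ and $b$ as in (1),*
$$\frac{G_\infty(T)^2}{T}\le G_2(T)^2\le\frac1\alpha\Big(1+\frac b{2\pi}\Big)^2+\bar\gamma .$$

### 4.1 Proofs of Theorems 1 and 2

Lemma 3 bounds a closed curve that moves along the regressor. Lemma 4 extracts one such curve from a bank. All norms are taken over $[0,t_1]$, where $t_1\le T$.

**Lemma 3.** *Let $|\psi|\le\psi_M$ and $Q(t_1)\ge\alpha I$. If $\dot z=\psi^\top\xi$ and $z(0)=z(t_1)=v$, then*
$$|v|^2\le\frac1\alpha\Big(\|\psi z\|_2+\frac{\psi_M^2T}{2\pi}\|\xi\|_2\Big)^2+\|\psi z\|_2\|\xi\|_2 .$$

*Proof.* Let $\varrho:=\min|z|$. The total variation of $|z|^2$ is at least $2(|v|^2-\varrho^2)$ and at most $2\|\psi z\|_2\|\xi\|_2$. It remains to bound $\varrho$, and we may assume $\varrho>0$.

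Let $\bar z$ be the time average of $z$, and choose a unit vector $w$ with $\bar z\in\mathbb Rw$. At each time, write $w=(w^\top z)z/|z|^2+w'$. Then
$$|w'|=\operatorname{dist}(z,\mathbb Rw)/|z|\le|z-\bar z|/\varrho .$$
Hence $\varrho|\psi w|\le|\psi z|+\psi_M|z-\bar z|$. Wirtinger's inequality for closed curves gives $\|z-\bar z\|_2\le\frac{t_1}{2\pi}\|\dot z\|_2$. Since $\|\psi w\|_2\ge\sqrt\alpha$, we obtain
$$\varrho\sqrt\alpha\le\|\psi z\|_2+\frac{\psi_M^2T}{2\pi}\|\xi\|_2 .\qquad∎$$

**Lemma 4.** *Let $(v,d)$ be closed for $\{t_1\}$. There are $z$ and $\xi$ with $\dot z=\psi^\top\xi$ and $z(0)=z(t_1)=v$ such that*
$$\|\xi\|_2\le\bar\gamma\|d\|_2,\qquad\|\psi z\|_2\le\|d\|_2 .$$

*Proof.* Put $\xi_i:=\gamma_i(d-\psi z_i)$ and $y_0:=d-\psi v$. Closedness gives $\int_0^{t_1}\psi^\top\xi_i=0$, so every $\xi_i$ is orthogonal to $\psi v$ in $L^2$.

The integral operator $S$ with kernel $\frac12\operatorname{sign}(t-s)\psi(t)\psi(s)^\top$ is skew-adjoint, and $S\xi_i=\psi(z_i-v)$. Therefore $(S+1/\gamma_i)\xi_i=y_0$. Define $B$ and real numbers $c_i$ by
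$$B(\zeta):=\prod_{i=1}^k\frac{\zeta-1/\gamma_i}{\zeta+1/\gamma_i},\qquad1-B(\zeta)=\frac2{\bar\gamma}\sum_{i=1}^k\frac{c_i}{\zeta+1/\gamma_i}.$$
Letting $\zeta\to\infty$ shows that $\sum c_i=1$. Set $z:=\sum c_iz_i$ and $\xi:=\sum c_i\xi_i$, and let
$$w_1:=2\xi/\bar\gamma,\qquad w_2:=d-\psi z=\sum c_i\xi_i/\gamma_i .$$
Then
$$y_0-w_1=B(S)y_0,\qquad y_0-w_2=S\xi=\tfrac{\bar\gamma}2S\,(I-B(S))\,y_0 .$$

On the imaginary axis each factor of $B$ has modulus one, so $|B|=1$ and
$$|1-B(\zeta)|\le\sum_i\frac{2/\gamma_i}{|\zeta+1/\gamma_i|}\le\frac2{\bar\gamma|\zeta|}.$$
By the spectral theorem, $\|y_0-w_l\|_2\le\|y_0\|_2$ for $l=1,2$. Both $w_l$ are orthogonal to $d-y_0=\psi v$, so also $\|d-w_l\|_2\le\|d\|_2$. For $l=1$ this gives $\|\xi\|_2\le\bar\gamma\|d\|_2$. For $l=2$ it gives $\|\psi z\|_2\le\|d\|_2$. ∎

*Proof of Theorem 1.* Lemma 3 with $\xi=-\gamma\psi z$ shows that $I-\Phi(t_1)$ is invertible, since $\|\psi z\|_2=0$ along a closed noise-free trajectory. By (3) and variation of constants, $v:=\hat\theta^+-\theta$ forms a closed pair with $d$.

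Let $\xi:=\gamma(d-\psi z)$. Since $\int\xi^\top\psi z=\int\dot z^\top z=0$, we have
$$\|d\|_2^2=\|\psi z\|_2^2+\|\xi\|_2^2/\gamma^2 .$$
In Lemma 3, bound the first term by the Cauchy–Schwarz inequality and the second by $\frac\gamma2\|d\|_2^2$. ∎

*Proof of Corollary 1.* Each interval of flow lasts at most $T$. During flows, $\frac d{dt}|\hat\theta-\theta|^2\le\frac\gamma2|d|^2$, which is the usual energy inequality for the gradient algorithm [10]. Combine this with Theorem 1 and (2). ∎

*Proof of Theorem 2.* Combine Lemmas 1, 3, and 4 with $t_1=t_\alpha$. ∎

## 5 Lower Bounds

The first lower bound is uniform in the number of flows and in their gains.

**Theorem 3.** *There is an absolute constant $c>0$ such that, if $p=2$, $\lambda T\ge1$, and $\alpha\le10^{-5}\psi_M^2T$, then every bank satisfies*
$$G_2(T)\ge\frac{G_\infty(T)}{\sqrt T}\ge c\,\frac{1+b}{\sqrt\alpha}.$$

This matches Theorem 2 up to an absolute constant, because $\bar\gamma\le b/\alpha$. The second lower bound identifies the constant.

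**Theorem 4.** *Fix $n\ge1$, $p\ge2$, $\lambda$, $\phi_M$, $\alpha$, and the bank. As $T\to\infty$,*
$$\frac{\sqrt\alpha\,G_2(T)}b\to\frac1{2\pi},\qquad\frac1{4\sqrt3}-o(1)\le\frac{\sqrt{\alpha/T}\;G_\infty(T)}b\le\frac1{2\pi}+o(1).$$
*If $p\ge3$, then also $\sqrt\alpha\,G^{[1]}(T)/b\to1/(2\pi)$.*

Unlike its noise bound, the conditioning bound of [1] has the right order. The next result is the counterpart, for filtered regressors, of the decay-rate example in [6].

**Corollary 2.** *Let $k=1$ and $b\ge1$, and let the hypotheses of Theorem 3 hold. Then the bound $\operatorname{cond}(I-\Phi(t_\alpha))\le(1+\sigma)/(1-\sigma)$ of [1] is attained on $\Psi_T$ up to an absolute constant.*

### 5.1 Proof of Theorem 3

All our examples have one nonzero row, so we take $n=1$. In the plane we use $\psi=r\,\mathbf u(\vartheta)^\top$, for which
$$|\phi|_{\mathrm F}=|\dot\psi+\lambda\psi|\le|\dot r|+\lambda r+r|\dot\vartheta| . \tag{7}$$
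While $r$ equals a constant $r_0$, put
$$d=r_0g,\qquad s_i:=\frac1{\gamma_ir_0^2},\qquad s:=\sum_is_i=\frac1{\bar\gamma r_0^2}.$$
In the rotating frame $z_i=h_i\mathbf u(\vartheta)+w_i\mathbf u^\perp(\vartheta)$, equation (4) becomes
$$\dot h_i=\dot\vartheta\,w_i+(g-h_i)/s_i,\qquad\dot w_i=-\dot\vartheta\,h_i . \tag{8}$$

We use two moves. First, flows located at a common point $z$ stay there if $d=\psi z$, however $\psi$ varies. Second, when $\vartheta$ is constant, they can be moved together along $\mathbf u(\vartheta)$ by the following form of input shaping [11].

**Lemma 5.** *Let $h^0,h^1\in\mathbb R$. There is an input $g$ with $|g-h^0|\le\sqrt5\,|h^1-h^0|$ that takes all solutions of $s_i\dot h_i=g-h_i$ from $h^0$ to $h^1$ in time $5s$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.* Let $r_0:=\psi_M/7$, $N:=\max\{1,\lfloor T/(60s)\rfloor\}$, and $\Theta\in[0,1/2]$. Since $T/s=b/49$, the number $N$ is at least an absolute constant times $1+b$.

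*The regressor.* Let $r$ make a transition from $0$ to $r_0$ on $[0,T/4]$, stay constant until $t_*:=3T/4$, and make a transition to $0$ on $[t_*,T]$. Let $\vartheta=0$ outside $[T/4,t_*]$.

Divide $[T/4,t_*]$ into $2N$ equal steps. The first $N$ steps each raise $\vartheta$ by $\delta:=\Theta/N$, and the others each lower it by $\delta$. A step has three equal parts: a transition through half of the increment, a pause, and a transition through the other half. Then $|\dot r|\le6r_0/T$ and $|\dot\vartheta|\le9\Theta/T$, and the two are never nonzero together. By (7) and $\lambda T\ge1$, we have $|\phi|_{\mathrm F}\le7\lambda r_0=\phi_M$. Also, $\phi$ is Lipschitz and vanishes at $0$ and $T$.

*The trigger.* While $r=r_0$, the angle spends time at least $T/36$ in each of $[0,\Theta/4]$ and $[3\Theta/4,\Theta]$. For angles $\vartheta,\vartheta'$ in these two intervals,
$$\mathbf u(\vartheta)\mathbf u(\vartheta)^\top+\mathbf u(\vartheta')\mathbf u(\vartheta')^\top\ge(1-\cos\tfrac\Theta2)I\ge\tfrac{\Theta^2}9I .$$
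Hence $\lambda_{\min}(Q(t_*))\ge r_0^2T\Theta^2/324$, which exceeds $\alpha$ at $\Theta=1/2$. At $\Theta=0$ the eigenvalue is zero. By continuity we can choose $\Theta$ with $\lambda_{\min}(Q(t_*))=\alpha$, and then
$$r_0\Theta\le18\sqrt{\alpha/T}.$$

Since $Q_{12}(t_*)>0$, no eigenvector of $Q(t_*)$ is orthogonal to $\psi(t_*)=r_0\mathbf e_1^\top$. It follows that
$$\lambda_{\min}(Q(t))<\alpha\ \text{ for }t<t_*,\qquad\lambda_{\min}(Q(t))>\alpha\ \text{ for }t>t_* . \tag{9}$$
Thus $\psi\in\Psi_T$ and $t_\alpha=t_*$.

*The noise.* Take $v=\mathbf e_2=\mathbf u^\perp(0)$, and set $d=0$ outside $[T/4,t_*]$, where $\psi v=0$. If $T<60s$, take $d=\psi v$, so that $|d|\le r_0\Theta$ and all flows rest at $v$.

Otherwise each pause lasts $T/(12N)\ge5s$. Suppose that a step from angle $a$ to angle $a+\delta'$, with $\delta'=\pm\delta$, begins with all flows at $\mathbf u^\perp(a)$. Hold them there during the first transition.

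In the frame at angle $a+\delta'/2$, the points $\mathbf u^\perp(a)$ and $\mathbf u^\perp(a+\delta')$ have the same $w$-coordinate. Their $h$-coordinates are $\sin(\delta'/2)$ and $-\sin(\delta'/2)$. During the pause, use Lemma 5 to move all flows from the first point to the second. Hold them there for the rest of the step. Throughout the step, $|d|\le3r_0\delta$.

After $2N$ steps, all flows are back at $v$. In both cases the pair is closed at every $t\ge t_*$, and
$$\|d\|_\infty\le\frac{3r_0\Theta}N\le\frac{54}N\sqrt{\frac\alpha T}.$$
Lemma 1 completes the proof. ∎

*Proof of Corollary 2.* Use the pair just constructed. Let $K:=(I-\Phi(t_\alpha))^{-1}$ and $w:=K^\top v$. Then $w^\top Mw=w^\top v\le|K|$, so Lemma 2 gives $1\le\gamma|K|\,\|d\|_2^2$. Hence $|K|\ge c^2(1+b)^2/(\gamma\alpha)$.

Moreover, $\det\Phi(t_\alpha)=e^{-\gamma\operatorname{tr}Q(t_\alpha)}\le e^{-b/98}$, so $|I-\Phi(t_\alpha)|\ge1-e^{-1/196}$. Finally, (6) gives $(1+\sigma)/(1-\sigma)\le2(1+b)^2/(\gamma\alpha)$. ∎

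### 5.2 Proof of Theorem 4

For one flow, the input $g=-s\dot\vartheta$ keeps (8) at $(h,w)=(0,1)$. The next lemma shows that a bank can be turned at essentially the same cost, with $s$ the sum of its time constants.

**Lemma 6.** *Given distinct $s_1,\dots,s_k>0$ and $\epsilon>0$, there are $\ell,\delta_0>0$ and a smooth $\omega$, compactly supported in $(0,\ell)$ and with $\int\omega=1$, such that the following holds. For each $|\delta|\le\delta_0$, there is an input with*
$$|g|\le(1+\epsilon)\,s\,|\delta|/\ell$$
*under which (8), with $\dot\vartheta=\delta\omega$, takes every $(h_i,w_i)$ from $(0,1)$ at time $0$ to $(0,1)$ at time $\ell$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 4.* The upper bounds follow from Theorem 2. For the lower bounds, fix $\epsilon\in(0,1)$, set $r_0:=(1-\epsilon)\psi_M$, and take $\ell,\omega$ from Lemma 6. Let $P:[0,1]\to[0,\infty)$ be Lipschitz and nonconstant, with $P(0)=P(1)=0$. Write $\operatorname{Var}P:=\int P^2-(\int P)^2$.

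*The regressor.* Transitions of $r$ between $0$ and $r_0$ are given duration $3/(2\epsilon\lambda)$. The regressor has four consecutive phases.

1. The amplitude $r$ rises to $r_0$, with $\vartheta=0$.
2. There are $N$ steps of length $\ell$. In step $m$, $\dot\vartheta$ is a translate of $\delta_m\omega$, where $\delta_m:=\Theta\big(P(\frac mN)-P(\frac{m-1}N)\big)$. This phase ends at a time $t_*$, with $\vartheta=0$.
3. The amplitude returns to $0$.
4. For each $l=3,\dots,p$ in turn, $\psi=r\mathbf e_l^\top$, where $r$ rises to $r_0$, stays there for time $\alpha/r_0^2$, and returns to $0$.

Phases 1, 3, and 4 have a total duration independent of $T$. Take the largest $N$ that fits in $[0,T]$, so that $N\ell=T-O(1)$, and set $\psi=0$ afterwards.

Let $\Theta$ be of order $T^{-1/2}$. For large $T$ we have $|\delta_m|\le\delta_0$ and $|\dot\vartheta|\le\epsilon\lambda$. Then (7) gives $|\phi|_{\mathrm F}\le(1+\epsilon)\lambda r_0\le\phi_M$.

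*The trigger.* In phase 2, $\vartheta/\Theta$ differs from the time-rescaled profile $P$ by $O(1/N)$. At $t_*$ we therefore have
$$Q_{11}\sim r_0^2T,\qquad Q_{12}\sim r_0^2T\Theta\!\int\! P,\qquad Q_{22}\sim r_0^2T\Theta^2\!\int\! P^2 .$$
The smaller eigenvalue of this block is asymptotic to $r_0^2T\Theta^2\operatorname{Var}P$. By continuity we can choose $\Theta$ so that this eigenvalue equals $\alpha$, with
$$r_0\Theta\sim\sqrt{\alpha/(T\operatorname{Var}P)} .$$
Since $Q_{12}(t_*)>0$, property (9) holds for the block. Hence $\psi\in\Psi_T$ and $t_\alpha\ge t_*$.

*The noise.* Take $v=\mathbf e_2$. Use the inputs of Lemma 6 in phase 2 and $d=0$ elsewhere. The pair is closed at every $t\ge t_*$. In step $m$ we have $|d|\le(1+\epsilon)r_0s|\delta_m|/\ell$. Also,
$$\sum_m\delta_m^2\le\Theta^2\|P'\|_2^2/N,\qquad|\delta_m|\le\Theta\|P'\|_\infty/N .$$
Consequently,
$$\|d\|_2\le(1+\epsilon+o(1))\frac{s\sqrt\alpha}{T}\frac{\|P'\|_2}{\sqrt{\operatorname{Var}P}},\qquad\|d\|_\infty\le(1+\epsilon+o(1))\frac{s\sqrt\alpha}{T^{3/2}}\frac{\|P'\|_\infty}{\sqrt{\operatorname{Var}P}} .$$
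For $P(t)=1-\cos2\pi t$, the last ratio in the first bound is $2\pi$. For $P(t)=\min\{t,1-t\}$, the last ratio in the second bound is $4\sqrt3$. Since $T/s=(1-\epsilon)^2b$ and $\epsilon$ is arbitrary, Lemma 1 gives both lower bounds.

Finally, let $p\ge3$. For a readout before $t_*$, the pair $(\mathbf e_3,0)$ is closed, so the gain is infinite. For any other readout, the pair above is closed. This proves the claim for $G^{[1]}$. ∎

## 6 Other Triggers and Additional Memory

An estimator with more memory states can store the flows at several instants. Restarting the flows at these instants gives no further information, by linearity.

**Theorem 5.** *Fix $n\ge1$, $p\ge2$, $J\ge1$, $\lambda$, $\phi_M$, $\alpha$, and the bank. As $T\to\infty$, up to positive constants independent of $T$,*
$$G^{[J]}(T)\asymp\begin{cases}T,&J\le p-2,\\ \sqrt T,&J\ge p-1 .\end{cases}$$

**Remark 1.** The readout times may depend on the whole regressor, but not on the measurements. The lower bounds therefore cover every trigger built from $Q$, the transition matrices, or a timer. The upper bound for $J\ge p-1$ uses advance knowledge of $\psi$, and we do not claim a causal selection rule.

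*Proof.* The upper bound for $J\le p-2$ follows from Theorem 2. We prove the other three bounds in turn.

*Lower bound for $J\le p-2$.* Divide $[0,T]$ into $p-1$ equal windows. In window $l$, use the regressor of Theorem 3 in the plane spanned by $\mathbf e_1$ and $\mathbf e_{l+1}$. For large $T$, the concatenation belongs to $\Psi_T$.

Some window $l$ has no readout in its interior. Take $v=\mathbf e_{l+1}$, with the noise of Theorem 3 in that window and $d=0$ elsewhere. Outside the window $\psi v=0$, so the pair is closed. Since $\|d\|_2=O(1/T)$, Lemma 1 gives the bound.

*Lower bound for every $J$.* Divide $[0,T]$ into $p$ equal windows, with the constant regressor directions
$$\mathbf e_1,\quad\cos\Theta\,\mathbf e_1+\sin\Theta\,\mathbf e_2,\quad\mathbf e_3,\ \dots,\ \mathbf e_p .$$
In each window the amplitude rises to $r_0=\psi_M/7$, stays there, and returns to $0$, with transitions of duration $1/\lambda$. Then $\lambda_{\min}(Q(T))=(1-\cos\Theta)\int r^2$, where the integral is over one window. Choose $\Theta=O(T^{-1/2})$ so that this equals $2\alpha$.

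Take $v=\mathbf e_2$. The readouts cut the constant part of the second window into at most $J+1$ intervals. On each interval longer than $10s$, use Lemma 5 to move all $h_i$ from $\sin\Theta$ to $0$, hold them there with $d=0$, and move them back by the end of the interval. At all other times take $d=\psi v$.

The pair is closed. The noise is $O(\Theta)$ and vanishes outside a set of measure at most $2/\lambda+10s(J+1)$. Hence $\|d\|_2=O(T^{-1/2})$, and Lemma 1 gives the bound.

*Upper bound for $J\ge p-1$.* We use only the flow with gain $\gamma:=\gamma_1$. Since $\psi v=\psi\Phi v+\psi(I-\Phi)v$, identity (5) gives, for every $v$,
$$\sqrt\alpha\,|v|\le\|\psi v\|_2\le\big(\gamma^{-1/2}+\psi_M\sqrt{2T}\big)\max_{t\le T}\sqrt{v^\top M(t)v}. \tag{10}$$
By Lemma 2 with $w=v$, a closed pair satisfies $v^\top M(t)v\le\gamma\|d\|_2^2$ at each readout. By Lemma 1, it therefore suffices to find $\tau_1,\dots,\tau_{p-1}$ such that
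$$\max_{t\le T}v^\top M(t)v\le C\max_l v^\top M(\tau_l)v\qquad\text{for all }v, \tag{11}$$
with $C$ depending only on $p$ and $\gamma\alpha$.

Choose $t_0$ with $\operatorname{tr}Q(t_0)=\alpha$. For $t\le t_0$, the Cauchy–Schwarz inequality gives $|(I-\Phi(t))v|^2\le\gamma\alpha\,v^\top E(t)v$. Hence $M(t)\le(1+\gamma\alpha/2)M(t_0)$, and we need only consider $t\ge t_0$ in (11).

Since $\det\Phi(t_0)=e^{-\gamma\alpha}$, there is a vector $c_0$ with $|c_0|^2=\frac12(1-e^{-2\gamma\alpha/p})$ and
$$c_0c_0^\top\le E(t_0)\le M(t)\qquad\text{for all }t\ge t_0 .$$
Every readout after $t_0$ thus controls the direction $c_0$, which saves one readout.

The set $\mathcal C:=\{M(t)^{1/2}w:t\in[t_0,T],\ |w|\le1\}$ is compact and lies in the ball of radius $\sqrt2$. By (10) and the reduction to $t\ge t_0$, it spans $\mathbb R^p$. As in the construction of barycentric spanners [12], choose $c_1,\dots,c_{p-1}\in\mathcal C$ maximizing $|\det(c_0,\dots,c_{p-1})|$. Let $\tau_1,\dots,\tau_{p-1}$ be the associated times.

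By Cramer's rule, each element of $\mathcal C$ equals $\sum_{l=0}^{p-1}a_lc_l$ with $|a_l|\le1$ for $l\ge1$. The triangle inequality then gives $|a_0|\le\sqrt2\,p/|c_0|$. Each $(c_l^\top v)^2$, including $l=0$, is at most $\max_mv^\top M(\tau_m)v$. Since
$$\max_{t\ge t_0}\sqrt{v^\top M(t)v}=\max_{c'\in\mathcal C}v^\top c',$$
inequality (11) follows. ∎

## 7 Conclusion

We determined the worst-case noise gain of finite-time resets built from gradient flows with constant scalar gains. The robustness bound of [1] improves from order $T^3$ to order $T^{3/2}$. For $p\ge2$ and long waiting times, the remaining factor $b/(2\pi)$ over least squares in the $L^2$ gain is incurred by every jump map that uses the trigger of [1]. Additional flows help only through the sum of their reciprocal gains, and a fixed number of additional readouts leaves a factor of order at least $\sqrt T$. The loss is avoided by taking $\bar\gamma$ of order $1/(\psi_M^2T)$, which requires a bound on the waiting time, or by integrating $\psi^\top y$. The exact constant for bounded noise, and a causal choice of the $p-1$ readouts, remain open.

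## A Proof of Lemma 5

By an affine change of variables, assume $h^0=0$ and $h^1=1$. Let $\mu_i$ be the uniform probability measure on $[0,4s_i]$, plus an atom of mass $1/4$ at $0$ and an atom of mass $-1/4$ at $4s_i$. Its Laplace transform is
$$(1+s_i\zeta)\,\frac{1-e^{-4s_i\zeta}}{4s_i\zeta},$$
which equals $1$ at $\zeta=0$ and vanishes at $\zeta=-1/s_i$.

At $\zeta=\mathrm ja/s_i$ with $a$ real, its squared modulus is $(1+a^2)\sin^2(2a)/(4a^2)$. For $|a|\ge1$ this is at most $1/2$. For $|a|<1$ it is at most $(1+a^2)\cos^2a\le1$, since $|a|\le|\tan a|$.

Let $m:=s^{-1}\mathbf 1_{[0,s]}*\mu_1*\dots*\mu_k$. This function is supported in $[0,5s]$ and satisfies
$$\int m=1,\qquad\int e^{t/s_i}m(t)\,dt=0\quad\text{for all }i .$$
Plancherel's theorem gives $\|m\|_2\le s^{-1/2}$. Set $g(t):=\int_0^tm$. Then $|g|\le\sqrt5$ and $g(5s)=1$.

The difference $g-h_i$ starts at zero and has derivative $m-(g-h_i)/s_i$. At time $5s$ it equals $\int e^{-(5s-t)/s_i}m(t)\,dt=0$. ∎

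## B Proof of Lemma 6

Adding one small time constant changes $s$ arbitrarily little, so we may assume that $k$ is odd. The case $\delta=0$ is trivial. Substituting $h_i=\delta H_i$, $w_i=1+\delta^2W_i$, and $g=\delta\tilde g$ in (8) gives
$$\Sigma_\delta:\qquad\dot H_i=\omega\,(1+\delta^2W_i)+(\tilde g-H_i)/s_i,\qquad\dot W_i=-\omega H_i .$$
We must steer $(H,W)\in\mathbb R^{2k}$ from $0$ back to $0$. For $a>0$, the system $\Sigma_0$ is invariant under
$$(\omega,\tilde g,H,W)\mapsto(a\omega,a\tilde g,aH,a^2W). \tag{12}$$

*Step 1: controllability of $\Sigma_0$.* Let $\omega\ne0$ be smooth and compactly supported in an interval $(0,\ell)$. The input contributes to $H_i(\ell)$ and $W_i(\ell)$ through the kernels
$$s_i^{-1}e^{-(\ell-t)/s_i}\qquad\text{and}\qquad-\omega_i(t):=-s_i^{-1}\int_t^\infty e^{-(t'-t)/s_i}\omega(t')\,dt' .$$
Suppose that $\sum a_ie^{t/s_i}+\sum b_i\omega_i=0$ on $[0,\ell]$. Near $\ell$ all $\omega_i$ vanish, so all $a_i=0$. To the left of the support of $\omega$, each $\omega_i$ is a multiple of $e^{t/s_i}$. Hence $\sum b_i\omega_i=0$ on all of $\mathbb R$.

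Taking Fourier transforms gives $\hat\omega(\Omega)\sum_ib_i/(1-\mathrm js_i\Omega)=0$, so all $b_i=0$. The $2k$ kernels are therefore independent, and $\Sigma_0$ is controllable on $[0,\ell]$ with bounded inputs.

*Step 2: cancelling all drifts at once.* Define
$$B(\zeta):=\prod_i\frac{\zeta-s_i}{\zeta+s_i},\qquad F(\zeta):=s\,\frac{1+B(\zeta)}{1-B(\zeta)} .$$
The real rational function $F$ is odd and has positive real part in the open right half-plane. Foster's theorem [13] states that such a function is a nonnegative combination of $\zeta$, $1/\zeta$, and terms $\zeta/(1+\Omega^2\zeta^2)$ with $\Omega>0$.

Here $F(\zeta)/\zeta\to1$ at infinity, and $F(0)=0$ because $k$ is odd. Hence there are real $A_l$ and distinct $\Omega_l>0$ with
$$F(\zeta)=\zeta+\sum_l\frac{A_l^2}2\,\frac{\zeta}{1+\Omega_l^2\zeta^2}.$$
Moreover, $F(s_i)=s$ for all $i$.

Drive $\Sigma_0$ with $\omega_\infty(t):=1+\sum_lA_l\cos\Omega_lt$ and $\tilde g=-s$. Up to an exponentially decaying term,
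$$H_i(t)=s_i-s+\sum_lA_l\operatorname{Re}\frac{s_ie^{\mathrm j\Omega_lt}}{1+\mathrm j\Omega_ls_i}.$$
The time average of $\omega_\infty H_i$ is $F(s_i)-s=0$, so every $W_i$ stays bounded.

Now let $L$ be large. On $[0,L]$, take $\tilde g=-s$ and let $\omega$ be $\omega_\infty$ times a smooth cutoff. The cutoff takes values in $[0,1]$, has compact support in $(0,L)$, and equals $1$ on $[1,L-1]$. Starting from $0$, the state at time $L$ is bounded by a constant $C_0$ independent of $L$. Also, $\int_0^L\omega=L+O(1)$.

*Step 3: exact return.* Fix a nonzero smooth $\omega_*$ compactly supported in $(0,1)$. By Step 1 there is $C_1>0$ with the following property. In unit time, with $\omega=\omega_*$ and $|\tilde g|\le C_1$, any state with $|H|\le1$ can be taken to $H=0$ while $W$ changes by any prescribed vector of norm at most $1$.

Apply (12) with $a:=s/C_1$. With $|\tilde g|\le s$, any state with $|H|\le a$ can then be taken to $H=0$ while $W$ changes by any prescribed vector of norm at most $a^2$.

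After time $L$, wait with $\omega=\tilde g=0$ until $|H|\le a$. Then apply this move $\lceil C_0/a^2\rceil$ times to reach $(H,W)=0$. The added time is bounded independently of $L$. We have thus returned $\Sigma_0$ to $0$ with
$$\ell=L+O(1),\qquad\int_0^\ell\omega=L+O(1),\qquad|\tilde g|\le s .$$
Fix $L$ large and normalize by (12), so that $\int\omega=1$ and $|\tilde g|\le(1+\epsilon/2)s/\ell$.

*Step 4: small $\delta$.* By Step 1, there are $2k$ bounded inputs whose contributions to the endpoint of $\Sigma_0$ form a basis of $\mathbb R^{2k}$. The endpoint of $\Sigma_\delta$ is affine in the input and continuous in $\delta$. For small $\delta$, these contributions still form a basis, and the endpoint under $\tilde g$ tends to $0$ as $\delta\to0$.

We can therefore cancel this endpoint by a correction to $\tilde g$ whose supremum norm tends to zero. Choosing $\delta_0$ so that the correction is at most $\epsilon s/(2\ell)$ completes the proof. ∎
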